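# Optimal Growth of GPS-Denied Dwell-times for Fully Actuated Systems with Unknown Periodic Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast learning can lengthen the intervals that an autonomous agent spends without GPS. The agent is fully actuated, has a bounded input that dominates its drift, and schedules isolated state fixes deterministically. It must always remain in a tube around a desired trajectory. The drift is an unknown time-periodic vector field on $\mathbb R^n$ with Hölder smoothness $s\ge1$ and Lipschitz constant $L$. No parametric structure or excitation is assumed. If the desired trajectory has the period of the drift, and there is no disturbance or noise, then dwell-times $\tau_\sigma$ can be guaranteed for all large $\sigma$ if and only if $\sum_\sigma\tau_\sigma(s+1)^{-\sigma}<\infty$. A mission of duration $T$ then requires $\log_{s+1}T+O(1)$ fixes. The order $\log T$ persists for all desired trajectories with bounded position and velocity. For periodic missions with disturbance and noise of size $\bar d\to0$, the optimal average dwell-time over the horizon $\bar d^{-\gamma}$, $\gamma>0$, is asymptotic to $\min\{1,\frac{s}{s+1}+\frac{\gamma}{n}\}L^{-1}\ln(1/\bar d)$. The optimal policies replay recorded inputs and build no model of the drift.

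## I. Introduction

Underwater vehicles, subterranean robots, and covert aircraft pay for every position fix, since they must surface, detour, or risk detection to obtain one. Between fixes, unknown dynamics carry them away from the planned path. Many of their missions, such as patrols and surveys, cross the same region repeatedly, so experience should reduce the need for fixes.

Switched systems methods give sufficient conditions for safe operation without feedback. Chen et al. [1] used a Lyapunov analysis to obtain a maximum feedback-denied dwell-time when the drift is known. Qureshi et al. [2] allowed a linearly parameterized uncertainty. Under an excitation condition, they used memory regressor extension to refine the parameter estimate, and they expressed the admissible dwell-time in terms of the remaining model error. They left more general dynamic models for future work.

These results do not say how much learning can achieve. The dwell-time in [2] is logarithmic in the model error. For a nonparametric drift of smoothness $s$, a model fitted to $k$ point values has a worst-case error at least of order $k^{-s}$, even along a single lap (cf. [3]). This route therefore certifies dwell-times only of order $\log k$. Self-triggered control [4] and event-triggered learning [5] also use models to save measurements. Impossibility theorems for nonparametric adaptive control [6], [7] concern stabilization at a fixed sampling period. None of these works determines the best possible growth of the dwell-times.

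The primary contribution of this paper is to determine that growth. The setting is a fully actuated agent with sufficient input authority, deterministically scheduled fixes, and an unknown time-periodic drift of smoothness $s$. Theorem 5 establishes the following.

1. For a periodic mission without disturbance or noise, a Kraft-type summability condition with base $s+1$ is necessary and sufficient for a dwell-time schedule to be eventually achievable. Dwell-times can grow exponentially in the number of fixes, at a rate that is independent of the state dimension.
2. Without disturbance or noise, $\Theta(\log T)$ fixes are necessary and sufficient up to time $T$ for every desired trajectory with bounded position and velocity.
3. For a periodic mission with small disturbance and noise, the optimal average dwell-time is determined, including its leading constant, on every horizon that is a positive power of $1/\bar d$.

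The necessary conditions hold even if each fix reveals the entire past trajectory. No use of stored data can therefore improve these rates over the stated class of drifts.

Several ingredients have precedents. Reusing recorded inputs is the principle of iterative learning and repetitive control [8], [9]. Steering by matching iterated integrals appears in [10], and composite pulses that cancel unknown dynamics to high order are known in quantum control [11], [12]. Reaching a target through shrinking time steps while ignoring the drift is used in [13]. The converse is an adversary argument in the tradition of [6] and of lower bounds for root finding [14]. The new elements are a pulse that lets later laps join a recorded lap to order $s+1$, its recursive use, and an adversary that shows this order to be optimal.

## II. Problem Formulation

Consider an agent with the dynamics
$$\dot x=F(t,x)+u(t)+d(t),\qquad x\in\mathbb R^n,\quad \|u\|\le\bar u. \tag{1}$$
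The unknown drift $F$ contains all repeatable effects, and $d$ contains the rest. Fix a real number $s\ge1$, and let
$$q:=\lceil s\rceil,\qquad b:=s+1 .$$
For $F\in C^{q-1}$, let $|F|_s$ be the largest of the following quantities: its Lipschitz constant in $(t,x)$, the suprema of its partial derivatives of orders $1,\dots,q-1$, and the $(s+1-q)$-Hölder constants of its partial derivatives of order $q-1$. In particular, $|F|_1$ is the Lipschitz constant.

**Assumption 1.** For known constants $M\ge L>0$, the drift belongs to the class $\mathcal F$ of maps that are $1$-periodic in $t$, are $L$-Lipschitz in $x$, and satisfy $\|F(t,0)\|\le M$ and $|F|_s\le M$.

**Assumption 2.** The desired trajectory $x_d$ is known and continuously differentiable, with $\|x_d\|\le\bar x_d$, $\|\dot x_d\|\le\bar v$, and $x(0)=x_d(0)$. The tube radius is $\epsilon\in(0,1]$. With $\bar F:=M+L(\bar x_d+1)$, the input bound satisfies $\bar u\ge\bar F+\bar v+3\mu$ for some $\mu\in(0,1]$.

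**Assumption 3.** For a known $\bar d\in[0,1]$, the disturbance is measurable with $\|d\|\le\bar d$, and each GPS fix returns the current state with an error of norm at most $\bar d$.

The mission is called *periodic* if $x_d$ is also $1$-periodic. After rescaling time, this includes a time-invariant drift with a desired trajectory of any period.

Fixes occur at times $0=t_0<t_1<\cdots$. At time $t_\sigma$, a *policy* uses the fixes received so far to choose, deterministically, the dwell-time $\Delta t_\sigma:=t_{\sigma+1}-t_\sigma\in(0,\infty]$ and the input on $[t_\sigma,t_{\sigma+1})$. If one dwell-time is infinite, all later ones are taken to be infinite.

A policy is *safe* if, for every $F\in\mathcal F$ and all admissible disturbances and measurement errors, the fix times have no finite accumulation point and
$$\|x(t)-x_d(t)\|\le\epsilon\quad\text{for all }t\ge0 .$$
Let $N^*(T,\bar d)$ be the minimum, over safe policies, of the worst-case number of fixes in $[0,T]$.

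Assumptions 1–3 hold throughout. The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and the constants in Assumptions 1 and 2, and never on $F$, $T$, or $\bar d$. The bound $\|F\|\le\bar F$ holds in the tube. Estimates that use it are applied up to the first exit time, and they show that no exit occurs.

## III. Overview

Suppose that the agent has flown a lap whose end misses its start by $O(h)$. Repeating the same input would reproduce the lap if the agent could return exactly to the starting state. Closing the gap takes time of order $h$. Section IV shows that this can be done without feedback, with error $O(h^{b})$, provided that the recorded lap began with a suitable pulse.

After $m$ blind laps, this error has grown to $O(e^{Lm}h^b)$. One fix then turns the entire blind flight into a new recorded loop. In terms of the precision $a=\ln(1/h)$, one dwell-time acts approximately as
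$$a\ \mapsto\ b\,a-L\,\Delta t .$$
Some initial precision keeps all iterates positive exactly when $\sum_\sigma\Delta t_\sigma b^{-\sigma}<\infty$.

Conversely, suppose that the agent is at distance $h$ from all of its earlier laps. A perturbation of the drift of height $h^s$ can then be hidden at its position. This perturbation acts for a time of order $h$ and displaces the agent by order $h^b$. Section VII uses this freedom to enforce the same recursion on every safe policy.

## IV. Splicing of Recorded Inputs

A *pulse* is a piecewise constant input $w$ of finite duration with $\|w\|\le\bar u$. Write $w^h(t):=w(t/h)$.

**Lemma 1.** There exist a pulse $w_0$ of duration $\ell\in(0,1]$ and a constant $\rho\in(0,\frac12]$ with the following property. Let $h\in(0,1]$, $h'\in(0,\rho h]$, $\|y\|\le\bar x_d+2$, and $\|\hat y-y\|\le\rho h$. Then there is a pulse of duration $\ell h$ that depends only on $(\hat y-y,h,h')$, begins with $w_0^{h'}$, and satisfies
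$$\sup_{[0,\ell h]}\|\hat x-x\|\le Ch,\qquad\|\hat x(\ell h)-x(\ell h)\|\le Ch^{b} \tag{2}$$
for every $F\in\mathcal F$ when $d=0$. Here $\hat x$ is the response to this pulse from $\hat x(0)=\hat y$, and $x$ is the response to $w_0^h$ from $x(0)=y$.

The pulse $w_0^h$ is called the *marker* of scale $h$, and the pulse that replaces it is called a *splice*.

*Proof.* Work in the algebra of polynomials in noncommuting variables $\xi_0,\dots,\xi_n$, with terms of degree above $q$ discarded. The signature of a piecewise linear path $\phi$ in $\mathbb R^{1+n}$ is
$$S(\phi):=\sum_{|I|\le q}S^I(\phi)\,\xi_{i_1}\cdots\xi_{i_k},\qquad S^I(\phi):=\int_{\tau_1<\dots<\tau_k}d\phi^{i_1}\cdots d\phi^{i_k},$$
where $I=(i_1,\dots,i_k)$. A segment with increment $v$ has signature $\exp(\sum_i v_i\xi_i)$, and concatenation multiplies signatures [15]. All signatures therefore lie in the Lie group $G=\exp\mathfrak g$, where $\mathfrak g$ is the nilpotent Lie algebra generated by the $\xi_i$. Identify a pulse $w$ with the path $(t,\int_0^tw)$.

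The signatures of pulses of duration at most one are the points reachable from the identity, in time at most one, for the system
$$\dot g=g\Big(\xi_0+\sum_{i=1}^nw_i\xi_i\Big),\qquad\|w\|\le\bar u .$$
These vector fields generate $\mathfrak g$. Krener's theorem [16] states that, under this rank condition, the set reachable by piecewise constant controls within any positive time has nonempty interior. Choose $w_0$, of positive duration $\ell$, such that $S(w_0)$ is an interior point.

Let $\phi_z$ be the segment with increment $(0,z)$. The element $g=S(\phi_z)S(w_0^{\vartheta})$ tends to the identity as $(z,\vartheta)\to0$. Hence there is a $\rho\in(0,\frac12]$ such that $g^{-1}S(w_0)$ is the signature of a pulse whenever $\|z\|\le\rho$ and $0<\vartheta\le\rho$. Let $w$ consist of $w_0^\vartheta$ followed by that pulse, so that $S(\phi_z)S(w)=S(w_0)$. Comparing the coefficients of $\xi_0$ shows that $w$ has duration $\ell$.

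Take $z=(\hat y-y)/h$ and $\vartheta=h'/h$, and let the splice be $w^h$. Scaling a path by $h$ multiplies $S^I$ by $h^{|I|}$, so
$$S(\phi_{\hat y-y})\,S(w^h)=S(w_0^h). \tag{3}$$

It remains to apply the Chen–Fliess expansion [17]. Let $X_0=\partial_t+F\cdot\nabla_x$, $X_i=\partial_{x_i}$, and $\pi(t,x)=x$. Let $p=(t,x)$ solve $dp=\sum_iX_i(p)\,d\phi^i$ from $p_0=(0,y)$. The path on the right of (3) produces $x$. The path on the left moves $y$ to $\hat y$ at frozen time and then produces $\hat x$. Both paths have length $O(h)$, so $p$ stays within $Ch$ of $p_0$. This proves the first bound in (2).

With $X_I=X_{i_1}\cdots X_{i_k}$, applying the fundamental theorem of calculus $q$ times gives
$$\pi(p_{\rm end})=\sum_{|I|<q}X_I\pi(p_0)S^I(\phi)+\sum_{|I|=q}\int_{\tau_1<\dots<\tau_q}X_I\pi(p(\tau_1))\,d\phi^{i_1}\cdots d\phi^{i_q}.$$
For $|I|=q$, the function $X_I\pi$ is a polynomial in $F$ and its derivatives of order at most $q-1$. It is thus $(s+1-q)$-Hölder on bounded sets, uniformly over $\mathcal F$. Replacing $p(\tau_1)$ by $p_0$ changes the right side by $O(h^{s+1-q}h^q)=O(h^b)$. The resulting expression depends on $\phi$ only through $S(\phi)$, so (3) gives the second bound. ∎

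Consider a past interval $[j,j+m]$, with integers $j\ge0$ and $m\ge1$. Suppose that the agent stayed in the tube on this interval and that its input began with the marker of scale $h$. That input, together with fixes $y$ and $y^+$ taken at the two endpoints, is called a *record* of scale $h$ and length $m$.

**Lemma 2.** Let the mission be periodic, and let $h\le1$, $\bar d\le h^b$, and $0<h'\le\rho h$. Let $R_1,\dots,R_J$ be records of scale $h$, not necessarily distinct, with fixes $(y_i,y_i^+)$ and total length $m$. Let $y_0^+$ be a fix taken at the current integer time. Suppose that $\|y_{i-1}^+-y_i\|\le\rho h$ for $i=1,\dots,J$.

Then the agent can fly for time $m$ without a fix, beginning with the marker of scale $h'$, such that the following hold for a constant $C_1\ge1$.

- (a) A fix at the end lies within $C_1e^{Lm}h^b$ of $y_J^+$.
- (b) The tracking error exceeds the largest tracking error of the records by at most $C_1(h+e^{Lm}h^b)$.

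*Proof.* Apply the recorded inputs in order, replacing the marker of $R_i$ by the splice for $(y_{i-1}^+-y_i,h,h')$. Let $m_i$ be the length of $R_i$. Suppose that its replay starts within $\varepsilon_{i-1}$ of $y_{i-1}^+$, where $\varepsilon_0=\bar d$.

By Grönwall's inequality, at elapsed time $t$ the replay is within $e^{Lt}(\varepsilon_{i-1}+C\bar d)$ of the undisturbed response from $y_{i-1}^+$. Likewise, the recorded trajectory is within $Ce^{Lt}\bar d$ of the undisturbed response to the recorded input from $y_i$. By periodicity and Lemma 1, these two undisturbed responses differ by at most $Ch$ during the splice, and by at most $Ce^{Lt}h^b$ afterwards.

Hence, with
$$\varepsilon_i:=e^{Lm_i}(\varepsilon_{i-1}+Ch^b),$$
the replay stays within $\varepsilon_i+Ch$ of the recorded trajectory and ends within $\varepsilon_i$ of $y_i^+$. Since every $m_i\ge1$, we have $\varepsilon_i\le Ce^{Lm}h^b\sum_{j\ge0}e^{-Lj}$. Both claims follow. ∎

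The next section provides the feedback laws that create the initial recordings.

## V. Controller Design for Recording

The first law is a sampled sliding mode controller, and it tolerates noise.

**Lemma 3.** Let the mission be periodic. There is a constant $r_0\in(0,\frac12]$ with the following property. Suppose that $h\le r_0$, that $\bar d\le h^b$, and that a fix $y$ at an integer time satisfies $\|y-x_d(0)\|\le r_0$. Then, using at most $C\ln(1/h)$ fixes, the agent can create a record of scale $h$ and length one that starts from $y$, has tracking error at most $\epsilon/2$, and satisfies $\|y^+-x_d(0)\|\le\rho h/2$.

*Proof.* Shift the starting time to zero, and define
$$k_u:=\bar F+3\mu,\qquad E(t):=\min\{\epsilon/6,\ \rho h/16+\mu(1-t)\}.$$
Apply the marker and take a fix. The true and measured tracking errors so far are at most $Cr_0$, which is below $E(\ell h)$ for small $r_0$.

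At a fix time $t$ with measured error $\hat e$ satisfying $\|\hat e\|\le E(t)$, apply
$$u=\dot x_d-k_u\,\hat e/\|\hat e\|$$
for the time $\delta:=E(t)/(2k_u)$, or until time one if that comes first. Then take another fix. If $\hat e=0$, any unit vector may be used. This input is bounded by $\bar u$.

We have $\delta\ge c(h+1-t)$ and $\bar d\le h^2$. For small $r_0$, it follows that $\bar d\le\mu$ and $2\bar d\le\mu\delta$. Since $k_u\delta=E(t)/2$, the measured error after a full step is at most
$$\tfrac12E(t)+(k_u-2\mu)\delta+2\bar d\le E(t)-\mu\delta\le E(t+\delta).$$
During any step, the true error is at most $E(t)+\bar d+2k_u\delta\le3E(t)\le\epsilon/2$.

At the last step, $1-t\le\delta$, which implies $E(t)\le\rho h/8$. The final measured error is therefore at most $4E(t)\le\rho h/2$. Each full step multiplies $h+1-t$ by at most $1-c$, which gives the bound on the number of fixes. ∎

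The second law converges quadratically when the fixes are exact. It is needed only for nonperiodic missions.

**Lemma 4.** Let $\bar d=0$, and let $\delta>0$ be a sufficiently small constant. On an interval of length $\delta$, let $x_p$ be affine, with $\|\dot x_p\|\le\bar v+\mu$ and $\|x_p-x_d\|\le(\bar v+\mu)\delta$. Suppose that $\|x-x_p\|\le\mu\delta/2$ initially. For every $P\ge2$, the agent can end the interval with $\|x-x_p\|\le e^{-P}$, using at most $C\ln P$ fixes and keeping $\|x-x_d\|\le\epsilon/2$.

*Proof.* Let $e:=x-x_p$. In the tube, $t\mapsto F(t,x(t))$ is Lipschitz with constant $L':=M(1+\bar F+\bar u)$. Set $\kappa:=2L'/\mu$.

Suppose that a fix is taken when the remaining time is $\theta\le\delta$, and that $\|e\|\le\mu\theta/2$. Apply $u=\dot x_p$ for the time $\theta^2$ and take a second fix. The two fixes determine the mean $\hat F$ of the drift over this interval, and $\|\hat F\|\le\bar F$. For small $\delta$, the new error $e'$ satisfies $\|e'\|\le\mu\theta$, and $\theta':=\theta-(1+\kappa)\theta^2\ge\theta/2$.

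For the time $\theta'$, apply
$$u=\dot x_p-\hat F-e'/\theta',$$
whose norm is at most $\bar v+\bar F+3\mu\le\bar u$. Since $\|F-\hat F\|\le L'\theta$, the error stays $O(\theta)$ and ends with norm at most $L'\theta^2=\mu(\kappa\theta^2)/2$. The remaining time is now $\kappa\theta^2$, so the hypothesis is restored.

After $i$ rounds, $\kappa\theta=(\kappa\delta)^{2^i}$. Finishing with $u=\dot x_p$ leaves an error of at most $(\mu+\bar F)\theta$. Thus $O(\ln P)$ rounds suffice. ∎

## VI. Stability Analysis for the Replay Policies

This section gives three sufficient dwell-time conditions. The first implements the recursion of Section III.

**Theorem 1.** Let the mission be periodic and let $\bar d=0$. There is a constant integer $K$ such that, for every nonnegative sequence with $\sum_{k\ge1}\tau_kb^{-k}\le1$, some safe policy satisfies $\Delta t_{K+k}\ge\tau_k$ for all $k\ge1$ and all $F\in\mathcal F$.

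*Proof.* Let $m_0=1$, and let $m_k$ be the least power of two that is at least $\max\{1,\tau_1,\dots,\tau_k\}$. Then $m_k$ divides $m_{k+1}$. Since $b\ge2$,
$$\sum_{k\ge1}m_kb^{-k}\le2\sum_{k\ge1}b^{-k}\Big(1+\sum_{j\le k}\tau_j\Big)\le6 .$$
Define $A$ by $e^{-A}=\min\{r_0,\rho^2/C_1,\epsilon/(8C_1)\}$, and set
$$a_k:=A+k\ln\frac1\rho+L\sum_{j\ge1}m_{k+j}b^{-j},\qquad h_k:=e^{-a_k}.$$
The sequence $m_k$ is nondecreasing, and
$$ba_k-Lm_{k+1}-a_{k+1}=sA+(sk-1)\ln(1/\rho)\ge A+\ln\rho .$$
Consequently,
$$h_{k+1}\le\rho h_k,\qquad C_1e^{Lm_{k+1}}h_k^b\le\rho h_{k+1}. \tag{4}$$

The policy constructs consecutive records $R_k$, of scale $h_k$ and length $m_k$, whose two fixes are at most $\rho h_k$ apart. Lemma 3 produces $R_0$. Since $A\le a_0\le A+6L$, this takes at most a constant number $K$ of fixes.

When $R_k$ has just been completed, apply Lemma 2 to $m_{k+1}/m_k$ copies of $R_k$, with $h'=h_{k+1}$, and take one fix at the end. This flight starts at the final fix of $R_k$. By Lemma 2(a) and (4), it ends within $\rho h_{k+1}$ of that point.

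By Lemma 2(b), each such step raises the bound on the tracking error by at most $2C_1h_k$. The error therefore never exceeds $\epsilon/2+4C_1h_0\le\epsilon$, and the flight is the required record $R_{k+1}$.

The dwell-times after the first lap are $m_1\le m_2\le\cdots$, which proves the claim. ∎

Under disturbances, the scale stops decreasing at $\bar d^{1/b}$. Further improvement comes from storing many records.

**Theorem 2.** Let the mission be periodic. There is a constant $r_1>0$ with the following property. If $0<\bar d^{1/b}\le r\le r_1$, then there is a safe policy for which, on every run, all but at most $Cr^n\bar d^{-n/b}\ln(1/\bar d)$ of the dwell-times satisfy
$$\Delta t_\sigma\ge L^{-1}\ln(r/\bar d)-C .$$

*Proof.* Let $h:=\bar d^{1/b}$, and let $m$ be the largest integer with $C_1e^{Lm}\bar d\le r/2$. Note that $r/\bar d\ge1/r_1$. For small $r_1\le r_0$, we have $m\ge1$, $\bar d\le\rho h/2$, and $C_1h+r/2\le\epsilon/2$.

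The policy keeps a library of records of scale $h$, all created by Lemma 3. The first record, $R_0$, is created at time zero. Every record in the library has its final fix within $\rho h/2$ of $x_d(0)$, and hence within $\rho h$ of the initial fix of $R_0$.

Suppose that the agent has a fix $y$ at an integer time, with $\|y-x_d(0)\|\le r$.

- If some stored record has its initial fix within $\rho h$ of $y$, apply Lemma 2 to that record followed by $m-1$ copies of $R_0$, and then take a fix.
- Otherwise, create a new record from $y$ by Lemma 3 and store it.

In both cases the agent stays in the tube, and its final fix is again within $r$ of $x_d(0)$.

The initial fixes of the stored records are $\rho h$-separated points in a ball of radius $r$. There are thus at most $(3r/\rho h)^n$ records, and each costs at most $C\ln(1/h)$ fixes. Every other dwell-time equals $m$. ∎

The next theorem removes the periodicity of the desired trajectory.

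**Theorem 3.** If $\bar d=0$, then for every $x_d$ satisfying Assumption 2, some safe policy uses at most $C\ln T$ fixes in $[0,T]$ for all $T\ge2$ and all $F\in\mathcal F$.

*Proof.* Choose $\delta\le\epsilon$ as in Lemma 4, with $1/\delta$ an integer. Round each point $x_d(j\delta)$ to a fixed lattice of covering radius $\mu\delta/2$, and let $x_p$ interpolate the rounded points linearly. On each *leg* $[j\delta,(j+1)\delta]$, the path $x_p$ satisfies the conditions of Lemma 4. The *type* of a leg consists of $j\delta$ modulo one and its two lattice endpoints. There are at most $C$ types.

Divide time into epochs $i=1,2,\dots$, where epoch $i$ has $P_i:=2^{2^i}$ legs. Set
$$Q:=1+2e^L,\qquad\varepsilon_i:=\tfrac12\mu\delta\,Q^{-P_i}.$$
Fly the first leg of the epoch by Lemma 4, with final accuracy $\varepsilon_i$. On each later leg, if an input of the same type has been stored during this epoch, repeat it without fixes. Otherwise, fly the leg by Lemma 4 with accuracy $\varepsilon_i$, and store the input.

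We claim that $\|x-x_p\|\le Q^j\varepsilon_i$ after $j$ legs of the epoch, for $1\le j\le P_i$. This bound is at most $\mu\delta/2$, so Lemma 4 remains applicable.

Only repeated legs need to be checked. If leg $j+1$ is repeated, it starts within $2Q^j\varepsilon_i$ of the stored trajectory. It therefore stays within $2e^LQ^j\varepsilon_i\le\epsilon/2$ of that trajectory, and it ends within $Q^{j+1}\varepsilon_i$ of $x_p$. This proves the claim and safety.

Epoch $i$ uses $O(\ln P_i)=O(2^i)$ fixes. If $T$ lies in epoch $i\ge2$, then $T\ge\delta P_{i-1}$, so $2^i=O(\ln T)$. Summing over the epochs completes the proof. ∎

## VII. Necessary Dwell-time Conditions

This section shows that the preceding rates cannot be improved. Fix $\lambda\in(0,L)$. Constants may now also depend on $\lambda$. The first step is a growth estimate for a perturbed expanding system.

**Lemma 5.** For all sufficiently small $\iota>0$, the following holds. Let $\|v\|=1$, let $\zeta(t)=0$ for $t\le0$, and suppose that on $[0,\Delta]$
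$$\dot\zeta=(L-\iota)\zeta+g(t)+p(t)v,\qquad\|g\|\le\iota\|\zeta\|,\quad p\ge0 .$$
Suppose that the integral of $p$ equals $\Pi$ over $[0,\min\{1,\Delta\}]$ and is at most $\Pi$ over every subinterval of length at most one. Then, for all integers $j\ge1$,
$$\|\zeta(\Delta)\|\ge\tfrac12\Pi e^{\lambda(\Delta-1)},\qquad\|\zeta(\Delta-j)\|\le e^{-\lambda}\|\zeta(\Delta)\| .$$

*Proof.* Take $\iota$ small enough that $L-2\iota>\lambda$ and $H:=\iota^{-1}\ln\frac32\ge2$. Define
$$W_0(t):=\int_0^te^{(L-\iota)(t-\tau)}p(\tau)\,d\tau,\qquad W_1(t):=\int_0^te^{L(t-\tau)}p(\tau)\,d\tau .$$
The comparison lemma gives $\|\zeta\|\le W_1$, and then
$$\|\zeta-W_0v\|\le W_1-W_0\le(e^{\iota t}-1)W_0 .$$
For $t\le H$, it follows that $v^\top\zeta\ge W_0/2\ge0$, and hence that $\frac{d}{dt}\|\zeta\|^2\ge2\lambda\|\zeta\|^2$. Therefore,
$$\|\zeta(t)\|\ge e^\lambda\|\zeta(t-1)\|,\qquad\|\zeta(t)\|\ge\tfrac12\Pi e^{\lambda(t-1)} \tag{5}$$
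for $t\le\min\{H,\Delta\}$, where the second inequality is asserted for $t\ge\min\{1,\Delta\}$.

Now let $H<t\le\Delta$, and suppose that (5) holds at $t-1$. The inequality $\frac{d}{dt}\|\zeta\|\ge(L-2\iota)\|\zeta\|-p$ gives
$$\|\zeta(t)\|\ge e^{L-2\iota}\big(\|\zeta(t-1)\|-\Pi\big)\ge e^{L-2\iota}\big(1-2e^{-\lambda(H-2)}\big)\|\zeta(t-1)\| .$$
For small $\iota$, the last coefficient is at least $e^\lambda$. Thus (5) extends to all $t\le\Delta$ by induction, and both claims follow. ∎

**Theorem 4.** Let $x_d$ satisfy Assumption 2 and let $\bar d\in[0,1]$. For every safe policy, there are a drift $F\in\mathcal F$ and an admissible disturbance for which, with exact fixes,
$$\sum_{\sigma\ge0}\Delta t_\sigma\,b^{-\sigma}\le C. \tag{6}$$
If $\bar d>0$ and $\Lambda:=\ln(1/\bar d)$, then the same run satisfies, for all $\sigma\ge0$ and $N\ge1$,
$$\lambda\Delta t_\sigma\le\Lambda+C,\qquad\frac{\lambda t_N}{N}\le\frac sb\Lambda+\frac1n\ln(1+t_N)+2\ln(1+\Lambda)+C. \tag{7}$$
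These conclusions hold even if every fix reveals the entire past trajectory.

*Proof.* Take $\iota$ from Lemma 5. The drift is constructed by adding bumps to $(L-\iota)x$, at most one per fix.

Trajectories in the tube have speed at most $V:=\bar F+\bar u+1$. Extend the trajectory to $t<0$ by $x(t):=x(0)+tv_0$, where $v_0$ is a fixed unit vector. The construction maintains the clearance condition
$$\|x(t_\sigma)-x(t_\sigma-j)\|\ge\eta_\sigma\quad\text{for all integers }j\ge1, \tag{8}$$
where $\eta_\sigma\in\{1,\frac12,\frac14,\dots\}$. It holds initially with $\eta_0=1$. Write $a_\sigma:=\ln(1/\eta_\sigma)$ and $\omega_\sigma:=\eta_\sigma/(8V)$.

*1) Short dwell-times.* If $\Delta t_\sigma<\omega_\sigma$, add no bump and set $d=0$ until $t_{\sigma+1}$. Each distance in (8) changes by at most $2V\omega_\sigma=\eta_\sigma/4$. Hence (8) persists with $\eta_{\sigma+1}:=\eta_\sigma/2$.

*2) The hidden bump.* Suppose that $\Delta t_\sigma\ge\omega_\sigma$. Fix a smooth nonzero function $\psi\ge0$ with compact support in $(0,1)$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on the ball of radius $\frac18$ and vanishes outside the ball of radius $\frac14$. For a small constant $\beta>0$, define
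$$B_\sigma(t,x):=\frac{\beta\eta_\sigma^s}{(1+a_\sigma)^2}\,\chi\Big(\frac{x-x(t_\sigma)}{\eta_\sigma}\Big)\sum_{j\in\mathbb Z}\psi\Big(\frac{t+j-t_\sigma}{\omega_\sigma}\Big).$$
The term $B_\sigma\alpha$ will be added to the drift, for a vector $\alpha$ in the closed unit ball.

If $|t+j-t_\sigma|\le\omega_\sigma$ for an integer $j\ge1$, then (8) gives
$$\|x(t)-x(t_\sigma)\|\ge7\eta_\sigma/8. \tag{9}$$
Hence $B_\sigma(t,x(t))=0$ for $t\le t_\sigma$. The past trajectory is therefore the same for every $\alpha$, and so is the decision of the policy at $t_\sigma$.

Next, suppose that an earlier bump $B_{\sigma'}$ has the same scale, $\eta_{\sigma'}=\eta_\sigma$. Then $t_\sigma-t_{\sigma'}\ge\omega_\sigma$. If the time supports of the two bumps overlap, (9) applies with $t=t_{\sigma'}$, so their spatial supports are disjoint. Thus bumps of equal scale have disjoint supports.

Each bump of scale $2^{-i}$ has supremum norm and seminorm $|\cdot|_s$ at most $C\beta(1+i)^{-2}$. By disjointness, the sum of all bumps of that scale obeys twice this bound. Choose $\beta$ so that the sum of these bounds over $i$ is at most $\iota$. Every drift arising in the construction then belongs to $\mathcal F$. In particular, the policy keeps the agent in the tube for every choice of $\alpha$.

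*3) Restoring the clearance.* Let $\bar d_\sigma:=\bar d$ if $\Delta t_\sigma\ge1$, and let $\bar d_\sigma:=0$ otherwise. Let $x_\alpha$ be the trajectory obtained by adding $B_\sigma\alpha$ to the drift and setting $d=\bar d_\sigma\alpha$ on $[t_\sigma,t_{\sigma+1})$. On $[t_\sigma,t_\sigma+\omega_\sigma]$, this trajectory remains in the region where $\chi=1$.

For $\alpha\ne\alpha'$, measure time from $t_\sigma$. Lemma 5 then applies with
$$\zeta=\frac{x_{\alpha'}-x_\alpha}{\|\alpha'-\alpha\|},\qquad v=\frac{\alpha'-\alpha}{\|\alpha'-\alpha\|},\qquad p=B_\sigma(\cdot,x_\alpha)+\bar d_\sigma,$$
and with $\Pi$ equal to
$$\Pi_\sigma:=\frac{\beta\int\psi}{8V}\cdot\frac{\eta_\sigma^{b}}{(1+a_\sigma)^2}+\bar d_\sigma .$$
For opposite unit vectors $\alpha$ and $\alpha'$, safety gives $\|\zeta\|\le1$. Lemma 5 therefore shows that $\Delta t_\sigma$ is finite and that
$$\Gamma_\sigma:=\tfrac12(1-e^{-\lambda})\,\Pi_\sigma e^{\lambda(\Delta t_\sigma-1)}\le1. \tag{10}$$
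It also shows that, for each $j\ge1$, the map
$$D_j(\alpha):=x_\alpha(t_{\sigma+1})-x_\alpha(t_{\sigma+1}-j)$$
satisfies $\|D_j(\alpha')-D_j(\alpha)\|\ge\Gamma_\sigma\|\alpha'-\alpha\|$.

Let $J:=t_{\sigma+1}+2\bar x_d+2$. For $j>J$, the extension to negative times ensures that $\|D_j\|\ge1$. Let $\eta_{\sigma+1}$ be the largest power of two not exceeding $\Gamma_\sigma/(4J^{1/n})$.

For $j\le J$, the set where $\|D_j\|<\eta_{\sigma+1}$ has diameter at most $1/(2J^{1/n})$. It thus occupies at most a fraction $2^{-n}/J$ of the unit ball. Some $\alpha$ lies outside all of these sets, and this choice gives (8) at $t_{\sigma+1}$. Moreover,
$$a_{\sigma+1}+\lambda\Delta t_\sigma\le\ln(1/\Pi_\sigma)+\tfrac1n\ln(1+t_{\sigma+1})+C. \tag{11}$$

Continue the construction indefinitely. By disjointness, each scale contains only finitely many bumps. The series of bumps therefore converges in the norms of Step 2 and defines a drift $F\in\mathcal F$. Each bump vanishes along the trajectory that precedes it. By uniqueness of solutions, $F$ and the chosen disturbance produce exactly the constructed run.

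*4) The recursion.* Set $\tilde a_\sigma:=\min\{a_\sigma,\Lambda/b\}$, with $\Lambda=\infty$ if $\bar d=0$. Then
$$\tilde a_{\sigma+1}+\lambda\Delta t_\sigma\le b\tilde a_\sigma+2\ln(1+\tilde a_\sigma)+\tfrac1n\ln(1+t_{\sigma+1})+C. \tag{12}$$
There are three cases to check.

- If $\tilde a_\sigma=a_\sigma$, use Step 1, or use (11) with the first term of $\Pi_\sigma$.
- If $\tilde a_\sigma=\Lambda/b$ and $\Delta t_\sigma\ge1$, use (11) with $\Pi_\sigma\ge\bar d$.
- If $\tilde a_\sigma=\Lambda/b$ and $\Delta t_\sigma<1$, the left side is at most $\tilde a_\sigma+\lambda$.

Let $z_\sigma:=1+\tilde a_\sigma+\lambda t_\sigma$. Since $\ln(1+t)\le\lambda t/2+C$, inequality (12) gives $z_{\sigma+1}\le Cz_\sigma$. The logarithms in (12) are therefore $O(\sigma+1)$. Multiply (12) by $b^{-\sigma-1}$ and sum over $\sigma$. The terms linear in $\tilde a_\sigma$ telescope, and $\tilde a_0=0$. This proves (6).

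The first inequality in (7) follows from (10) if $\Delta t_\sigma\ge1$, and it is trivial otherwise. For the second, substitute $b\tilde a_\sigma\le\tilde a_\sigma+s\Lambda/b$ into (12) and sum over $\sigma<N$. ∎

Combining the sufficient and necessary conditions gives the main result.

**Theorem 5.** Under Assumptions 1–3, the following statements hold.

**(i)** Let the mission be periodic, let $\bar d=0$, and let $\tau_\sigma\ge0$. There is a safe policy that, for every $F\in\mathcal F$, satisfies $\Delta t_\sigma\ge\tau_\sigma$ for all sufficiently large $\sigma$ if and only if
$$\sum_{\sigma}\frac{\tau_\sigma}{(s+1)^{\sigma}}<\infty .$$
Moreover, $N^*(T,0)=\log_{s+1}T+O(1)$ as $T\to\infty$.

**(ii)** For every $x_d$ satisfying Assumption 2 and every $T\ge2$,
$$\log_{s+1}T-C\le N^*(T,0)\le C\ln T .$$

**(iii)** Let the mission be periodic, fix $\gamma>0$, and set $T=\bar d^{-\gamma}$. Then
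$$\lim_{\bar d\to0}\ \frac{T/N^*(T,\bar d)}{L^{-1}\ln(1/\bar d)}=\min\Big\{1,\ \frac{s}{s+1}+\frac\gamma n\Big\}.$$

*Proof.* Necessity in (i) follows from (6). For sufficiency, apply Theorem 1 to the sequence $(\tau_{K+k})_{k\ge1}$, with enough initial terms replaced by zero to make the weighted sum at most one.

If a run has $N$ fixes in $[0,T]$, then $t_N>T$. On the run of Theorem 4, (6) gives $t_N\le Cb^N$. This proves the lower bounds on $N^*$ in (i) and (ii).

For the upper bound in (i), apply Theorem 1 with the single nonzero term $\tau_k=b^k$, where $k=\lfloor\log_bT\rfloor+1$. The upper bound in (ii) is Theorem 3.

For (iii), fix $0<\gamma'<\min\{\gamma,n/b\}$, and apply Theorem 2 with $r=\bar d^{\,1/b-\gamma'/n}$. There are $O(\Lambda\bar d^{-\gamma'})=o(T/\Lambda)$ exceptional dwell-times. All others are at least $L^{-1}(s/b+\gamma'/n)\Lambda-C$. Letting $\gamma'$ increase to $\min\{\gamma,n/b\}$ bounds the limit inferior from below by the stated value.

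Conversely, given a safe policy, let $N$ be the number of fixes in $[0,T]$ on the run of Theorem 4. Then $T<t_N\le T+(\Lambda+C)/\lambda$, so $\ln(1+t_N)=\gamma\Lambda+o(\Lambda)$. The two inequalities in (7) give
$$\lambda T/N\le\min\{1,\ s/b+\gamma/n\}\,\Lambda+o(\Lambda),$$
uniformly over safe policies. Letting $\lambda\uparrow L$ completes the proof. ∎

## VIII. Discussion

For a Lipschitz drift, the policy is elementary. One may take $w_0=0$ and $\ell=1$. The splice waits for the time $h'$ and then applies the constant input $(y-\hat y)/(h-h')$. On a periodic mission without disturbance or noise, the dwell-times $2^\sigma/\sigma^2$ are then eventually achievable, whereas $2^\sigma/\sigma$ are not. Each additional derivative of the drift raises the base by one.

This growth does not require the disturbance to vanish exactly. The proof of Theorem 1 uses $\bar d=0$ only through the condition $\bar d\le h_k^{b}$, so its steps remain valid until the scale reaches $\bar d^{1/b}$.

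Theorem 5(iii) describes what happens afterwards. Its normalization is a limit that applies even with a known model. For $F=Lx$, two opposite constant disturbances force $\Delta t_\sigma\le L^{-1}\ln(1+L\epsilon/\bar d)$. By Theorem 2 with $r=\bar d^{1/b}$, the fraction $s/(s+1)$ of this limit is reached, to leading order, after $O(\ln(1/\bar d))$ fixes. Recovering the remaining fraction on average takes a horizon of $\bar d^{-n/(s+1)+o(1)}$, and only this last exponent depends on the dimension.

The results have the following restrictions.

- The cost is the number of isolated fixes, and fixes are available on demand. This differs from the intervals of continuous feedback in [1], [2].
- The period is known exactly. Inputs are limited in amplitude but not in rate, and the markers in Theorem 1 become extremely short.
- For $s>1$, the splice is obtained from an existence theorem and is not given in closed form.
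- The sufficient conditions cover time-invariant drifts. The necessary conditions use time-periodic perturbations and are not claimed for the time-invariant subclass.

## IX. Conclusion

For a fully actuated agent with an unknown time-periodic drift, this paper has given matching upper and lower bounds on the growth of GPS-denied dwell-times. On periodic missions without disturbance or noise, the eventually achievable schedules are exactly those that are summable against $(s+1)^{-\sigma}$. With small disturbance and noise, the optimal average dwell-time on such missions is determined to leading order at every polynomial horizon. Both limits are attained by splicing recorded inputs.

Open problems include the corresponding growth rates for underactuated agents and rate-limited inputs, the sharp constant for nonperiodic missions, and the optimal rate when the drift is known to be time-invariant.
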